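# Hadamard Matrices Break State Evolution for Spatially Coupled Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

State evolution for spatially coupled orthogonal approximate message-passing (OAMP) has been proved for independent Haar matrices. This paper shows that it cannot be extended to their usual fast substitute, Sylvester–Hadamard matrices with independently permuted columns. We assume Bernoulli–Gaussian signals and uniform coupling of width $W\ge1$, with $W+1$ a power of two, and let the section size tend to infinity first. In sections not yet influenced by the boundary, the mean-square error (MSE) of undamped OAMP exceeds the prediction in the second iteration. For large $W$ and any fixed damping, the MSE in such sections after $t+1$ iterations is at least $cW^{-1}(c\min\{t,W\})^t$. The same growth holds for long-memory message-passing with linear filters, odd separable denoisers, and gains bounded below. For $W=1$ we compute the asymptotic rank of the coupled matrix. This yields signal densities at which OAMP with Haar matrices is accurate to the order of the noise, while on long chains with Hadamard matrices no estimator is.

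## 1. Introduction

We consider the recovery of $L$ signal vectors $\boldsymbol x[l]\in\mathbb R^N$, $0\le l<L$, from the uniformly coupled measurements of Takeuchi [1]. Put $K=W+1$. In a bulk row section $W\le\ell\le L-1$ the measurements are

$$
\boldsymbol y[\ell]=\boldsymbol A[\ell]\vec{\boldsymbol x}[\ell]+\boldsymbol w[\ell],\qquad
\vec{\boldsymbol x}[\ell]=\mathrm{vec}\{\boldsymbol x[\ell-w]:0\le w\le W\},\tag{1}
$$

where $\boldsymbol A[\ell]\in\mathbb R^{M\times KN}$ and $\boldsymbol w[\ell]\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I)$. The boundary row sections have truncated windows. Row section $\ell$ *covers* $l$ if $\ell-W\le l\le\ell$.

Spatial coupling lets approximate message-passing (AMP) reach the information-theoretic compression limit with Gaussian matrices [3, 4]. Takeuchi [1] developed state evolution for long-memory message-passing (LM-MP) and for OAMP [5, 6] when the right singular vectors of the $\boldsymbol A[\ell]$ form independent Haar matrices. The journal version [2] proves that OAMP reaches the compression limit with wide coupling.

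Haar matrices are expensive, so the simulations in [1] use Hadamard matrices with randomly permuted columns. The problem of relaxing the Haar assumption to such transforms is raised in [2, Sec. II-A]. Fast transforms are also used in the coupled systems of [11–13].

Without coupling, the substitution is justified by universality theorems of Dudeja, Lu, and Sen [7, 8] and of Wang, Zhong, and Fan [9]. Gorini, Jones, Kunisky, and Pesenti [10] treat even the deterministic Walsh–Hadamard matrix, with its first row and column removed. We know of no earlier proof or refutation of universality for (1).

This paper refutes it. Although the permutations are independent, all row sections see a given $\boldsymbol x[l]$ through the same basis. Theorem 1 turns this into a lower bound for LM-MP that is independent of the memory terms and the Onsager correction, once the gains are given. Theorem 2 shows that state evolution for OAMP fails in the second iteration, already for $W=1$. Theorem 3 shows that the error grows factorially for wide coupling. Theorem 4 gives an obstruction for every estimator.

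AMP is known to be unstable for matrices with large outlying singular values [14]. Here each row section may have exactly orthogonal rows, and the instability is created by the coupling.

We read the ensemble of [1] literally and take Sylvester's matrix, which has the fast transform. Ensembles that also scramble the signal independently in each row section are not covered. The theorems of [1, 2] for Haar matrices are unaffected.

## 2. Unified Framework for Hadamard Matrices

Let $\boldsymbol H_n$ be the symmetric orthogonal Sylvester–Hadamard matrix of order $n$. The following assumptions hold throughout.

**Assumption 1.** The signal elements are i.i.d. Each is $\mathcal N(0,1/\rho)$ with probability $\rho\in(0,1)$ and zero otherwise. The noise variance $\sigma^2$ is positive.

**Assumption 2.** $K\ge2$ and $N$ are powers of two, and $M=\lfloor\delta N\rfloor$ with $\delta\in(0,1]$. In the bulk, $\boldsymbol A[\ell]=\boldsymbol\Sigma\boldsymbol V^{\mathrm T}[\ell]$ and $\boldsymbol V[\ell]=\boldsymbol H_{KN}\boldsymbol\Pi[\ell]$, with independent uniform permutation matrices $\boldsymbol\Pi[\ell]$. The squared singular values are $s(i/M)/\delta+O(1/N)$, $1\le i\le M$. Here $s$ is Lipschitz on $[0,1]$, has integral one, and satisfies $0<s_{\min}\le s\le s_{\max}$.

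Assumption 2 allows orthogonal rows, as well as geometric singular values with any condition number. Let $\lambda$ follow the limiting eigenvalue distribution of $\boldsymbol G[\ell]=\boldsymbol A^{\mathrm T}[\ell]\boldsymbol A[\ell]$. Then $\mathbb E\lambda=1/K$ and $\Pr(\lambda>0)=\alpha:=\delta/K$.

We study the following form of LM-MP. Starting from $\boldsymbol u_0[\ell]=\boldsymbol 0$, module A computes

$$
\boldsymbol m_t[\ell]=\sum_{\tau=0}^tP_{t,\tau}(\boldsymbol G[\ell])\boldsymbol u_\tau[\ell]+Q_t(\boldsymbol G[\ell])\boldsymbol A^{\mathrm T}[\ell]\boldsymbol y[\ell].\tag{2}
$$

Write $\boldsymbol m_t[\ell,l]\in\mathbb R^N$ for the block belonging to column section $l$, and likewise $\boldsymbol u_t[\ell,l]$. Module B computes $\boldsymbol u_{t+1}[\ell,l]$ and the estimate $\hat{\boldsymbol x}_{t+1}[l]$ element-wise from $\{\boldsymbol m_\tau[\ell',l]:\tau\le t,\ \ell'\text{ covers }l\}$.

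**Assumption 3.** The functions in both modules are deterministic and independent of $N$. They may depend on the section indices. The filters are locally Lipschitz on $[0,\infty)$. The functions in module B are odd, Lipschitz, and continuously differentiable. Finally,

$$
Q_0\ge0,\qquad\mathbb E[\lambda Q_0(\lambda)]=1,\qquad P_{t,t}(0)-\mathbb E P_{t,t}(\lambda)=1\quad(t\ge1).\tag{3}
$$

The normalization (3) holds for the Onsager-corrected matched filter and linear minimum mean-square error filter.

Call $l$ *$t$-interior* if $tW\le l\le L-1-tW$. Then $\hat{\boldsymbol x}_t[l]$ depends only on bulk row sections. Sections 2 and 3 concern only such quantities, so the boundary matrices are arbitrary there. Let $\mathrm{MSE}_t[l]$ be the limit in probability of $N^{-1}\|\hat{\boldsymbol x}_t[l]-\boldsymbol x[l]\|^2$ as $N\to\infty$. Its existence follows from Lemma 1 below.

We first expose the shared basis. Write $\boldsymbol H_{KN}=\boldsymbol H_K\otimes\boldsymbol H_N$, and let $\boldsymbol e_0,\dots,\boldsymbol e_{K-1}$ be the columns of $\boldsymbol H_K$. Every element of $\boldsymbol e_0$ equals $K^{-1/2}$. The permutation assigns an eigenvalue $\lambda_{\ell,j,k}$ to each pair of a Walsh index $0\le j<K$ and a frequency $0\le k<N$. Put $a_{\ell,j,k}=\pm\sqrt{\lambda_{\ell,j,k}}$ with independent uniform signs.

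The *pattern* at frequency $k$ is $\omega_k=(a_{\ell,j,k})_{\ell,j}$. Its limit $\omega=(a_{\ell,j})$ has i.i.d. coordinates, and $\lambda_{\ell,j}=a_{\ell,j}^2$ is distributed as $\lambda$. A *multiplier* is a locally Lipschitz function $b$ of finitely many coordinates of the pattern. Define

$$
\boldsymbol\Psi[b]=\boldsymbol H_N\,\mathrm{diag}\{b(\omega_k)\}_k\,\boldsymbol H_N,
$$

so that $\boldsymbol\Psi[b]\boldsymbol\Psi[b']=\boldsymbol\Psi[bb']$. Since the noise is isotropic, we may write

$$
P(\boldsymbol G[\ell])=\sum_j\boldsymbol e_j\boldsymbol e_j^{\mathrm T}\otimes\boldsymbol\Psi[P(\lambda_{\ell,j})],\qquad
\boldsymbol A^{\mathrm T}[\ell]\boldsymbol w[\ell]=\sum_j\boldsymbol e_j\otimes\boldsymbol\Psi[a_{\ell,j}]\boldsymbol\xi_{\ell,j},\tag{4}
$$

with independent $\boldsymbol\xi_{\ell,j}\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I_N)$.

Let $\boldsymbol S$ be a uniformly random diagonal sign matrix. The signal and noise are sign-symmetric and module B is odd. Replacing every $\boldsymbol\Psi[b]$ by $\boldsymbol S\boldsymbol\Psi[b]\boldsymbol S$ therefore preserves the law of the squared errors and of the averaged derivatives. We make this replacement from now on.

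We use the following state evolution theorem for semi-random ensembles.

**Proposition 1 (Dudeja, Sen, and Lu [8]).** *Let $\boldsymbol\Psi_1,\dots,\boldsymbol\Psi_T$ be deterministic $N\times N$ matrices of bounded operator norm. Suppose that, for a fixed matrix $\Omega$ and every $\epsilon>0$, the entries of $\boldsymbol\Psi_i$ and $\boldsymbol\Psi_i\boldsymbol\Psi_j^{\mathrm T}-\Omega_{ij}\boldsymbol I$ are uniformly $O(N^{-1/2+\epsilon})$. Let the rows of $\boldsymbol X$ be i.i.d. copies of a random vector $X$, independent of $\boldsymbol S$, whose moments are finite and determine its law. For Lipschitz functions $F_i$ applied row-wise, put*

$$
\boldsymbol z_i=\boldsymbol S\boldsymbol\Psi_i\boldsymbol S\,F_i(\boldsymbol z_1,\dots,\boldsymbol z_{i-1};\boldsymbol X).
$$

*Let $(Z_i)$ be centered Gaussian and independent of $X$, with $\mathbb E Z_iZ_j=\Omega_{ij}\mathbb E F_iF_j$, where $F_i$ is evaluated at $(Z_1,\dots,Z_{i-1};X)$. Suppose that $\mathbb E Z_jF_i=0$ for $j<i$. Then row averages of second-order pseudo-Lipschitz functions of $(\boldsymbol z_1,\dots,\boldsymbol z_T;\boldsymbol X)$ converge in probability to their expectations under $(Z_1,\dots,Z_T;X)$.*

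The next lemma adapts the reduction of first-order methods to divergence-free iterations in [8].

**Lemma 1.** *Under Assumptions 1–3, fix a finite number of iterations. There are finitely many vectors $\boldsymbol r_i\in\mathbb R^N$, called generators, and random variables $R_i$ with the following properties. The generators include the $\boldsymbol x[l]$ and the $\boldsymbol\xi_{\ell,j}$.*

*(a) Each block of a message or estimate has the form $\sum_i\boldsymbol\Psi[b_i]\boldsymbol r_i$. Its centered part $\sum_i\boldsymbol\Psi[b_i-\mathbb Eb_i]\boldsymbol r_i$ is asymptotically Gaussian and independent of the signal.*

*(b) For every multiplier $b$, $N^{-1}\boldsymbol r_i^{\mathrm T}\boldsymbol\Psi[b]\boldsymbol r_{i'}\to\mathbb E[b]\,\mathbb E[R_iR_{i'}]$ in probability.*

*(c) Each output of module B in iteration $t$ is a new generator plus a deterministic linear combination of centered parts of blocks of $\boldsymbol m_0,\dots,\boldsymbol m_t$. The coefficient of a block of $\boldsymbol m_t$ is the limit of the averaged partial derivative with respect to that block.*

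*(d) All multipliers of $\boldsymbol\xi_{\ell,j}$ have mean zero. Its variable $R_i$ has variance $\sigma^2$ and is uncorrelated with the other $R_{i'}$.*

*Proof.* Before conjugation by $\boldsymbol S$, the $(i,i')$ entry of $\boldsymbol\Psi[b]$ is $N^{-1}\sum_k\chi(k)b(\omega_k)$. Here $\chi$ is a Walsh character, which is trivial exactly when $i=i'$. The patterns are identically distributed, and $\mathbb Eb(\omega_k)=\mathbb Eb(\omega)+O(1/N)$. One sign change, or one transposition in a permutation, changes the entry by $O(1/N)$.

The bounded-difference inequality for signs and permutations [17] and the Borel–Cantelli lemma now show that, almost surely, all entries of $\boldsymbol\Psi[b]-(\mathbb Eb)\boldsymbol I$ are $O(N^{-1/2}\log N)$. Conditionally on the patterns, Proposition 1 thus applies to any finite family of centered multipliers, with $\Omega_{ij}=\mathbb Eb_ib_j$. We take the signals and the noise vectors as $\boldsymbol X$, and the vectors $\boldsymbol\Psi[b-\mathbb Eb]\boldsymbol r_i$ as iterates.

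We construct the generators by induction. By (4), module A preserves the form in (a). Every multiplier of $\boldsymbol\xi_{\ell,j}$ is $a_{\ell,j}$ times a function of the eigenvalues, so it has mean zero. Hence a block of $\boldsymbol m_t$ is its centered part plus a linear combination of generators other than the noise. By induction, those generators are functions of the signal and of centered parts from iterations before $t$.

An output of module B is therefore a Lipschitz function of the signal and of the centered parts up to iteration $t$. Take the expected gradient of this function with respect to the centered parts, under their Gaussian limit, and subtract the corresponding linear form. The remainder is the new generator, and $R_i$ is its scalar limit.

By Stein's lemma, $R_i$ is uncorrelated with every earlier or later Gaussian variable of the iteration. This is the remaining hypothesis of Proposition 1, and (a) follows. The centered parts of iteration $t$ enter only through the direct arguments of module B, which gives (c).

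For (b), append $\boldsymbol\Psi[b-\mathbb Eb]\boldsymbol r_{i'}$ as one more iterate. Its limit is uncorrelated with $R_i$. For (d), each new $R_i$ is a function of the signal and of the Gaussian variables $Z$. These are independent of the noise coordinates of $X$. ∎

We say that LM-MP has *gain* $g_t\ge0$ in iteration $t$ if

$$
\lim_{N\to\infty}\Big\langle\frac{\partial\boldsymbol u_{t+1}[\ell,l]}{\partial\boldsymbol m_t[\ell',l]}\Big\rangle\ge\frac{g_t}K\quad(\ell'\ne\ell),\qquad
\lim_{N\to\infty}\Big\langle\frac{\partial\hat{\boldsymbol x}_{t+1}[l]}{\partial\boldsymbol m_t[\ell',l]}\Big\rangle\ge\frac{g_t}K\tag{5}
$$

for all $\ell,\ell'$ covering $l$, among the quantities not influenced by the boundary. The brackets denote the average over the $N$ elements. Condition (5) says that each new message receives a share of order $1/K$. It does not restrict the derivative for $\ell'=\ell$ or the derivatives with respect to older messages.

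**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $K\ge4$, and that LM-MP has gains $g_0,\dots,g_t$, where $t\ge1$. Then every $(t+1)$-interior section satisfies*

$$
\mathrm{MSE}_{t+1}[l]\ge\frac{\sigma^2}{4s_{\max}K}\left(\frac{\min\{t,K\}}{1300\,\delta}\right)^{t}\prod_{\tau=0}^tg_\tau^2.\tag{6}
$$

*Proof.* Let $Y_{\ell_0}(\omega)$ be the multiplier of $\boldsymbol\xi_{\ell_0,0}$ in $\hat{\boldsymbol x}_{t+1}[l]$. Lemma 1(b) and (d) give

$$
\mathrm{MSE}_{t+1}[l]\ge\sigma^2\sum_{\ell_0}\mathbb E\,Y_{\ell_0}^2.\tag{7}
$$

We bound each term by projecting onto the highest order of its Hoeffding decomposition [15]. For a set $J$ of $t$ row sections with $\ell_0\notin J$, define

$$
\chi_J=\frac{\mathrm{sgn}(a_{\ell_0,0})}{\sqrt\alpha}\prod_{\ell\in J}\frac{1\{\lambda_{\ell,0}>0\}-\alpha}{\sqrt{\alpha(1-\alpha)}},\qquad\mathrm{sgn}(0)=0.
$$

For fixed $\ell_0$ these functions are orthonormal.

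By (4) and Lemma 1(c) and (d), the multipliers of $\boldsymbol\xi_{\ell_0,0}$ obey a linear recursion. Expanding it writes $Y_{\ell_0}$ as a sum over paths. A path starts with the injection of the noise in row section $\ell_0$. It then visits module A at strictly increasing times, the last of which is at most $t$. Each visit contributes a function of a single eigenvalue $\lambda_{\ell,j}$. All factors from module B are deterministic.

A path is orthogonal to $\chi_J$ unless it depends on every $\lambda_{\ell,0}$ with $\ell\in J$. A contributing path must therefore start at time $0$ and visit the elements of $J$ in some order $\ell_1,\dots,\ell_t$ at times $1,\dots,t$, always with $j=0$. It uses only the filters $Q_0$ and $P_{\tau,\tau}$ and the derivatives in (5). Its contribution to $\mathbb E[\chi_JY_{\ell_0}]$ is the product of the following factors.

- The injection contributes $\mathbb E[\sqrt\lambda\,Q_0(\lambda)]/\sqrt\alpha$. By (3) and $\lambda\le s_{\max}/\delta$, this is at least $\sqrt{K/s_{\max}}$.
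- The visit at time $\tau$ contributes
$$
\frac{\mathbb E[P_{\tau,\tau}(\lambda)(1\{\lambda>0\}-\alpha)]}{\sqrt{\alpha(1-\alpha)}}=-\sqrt{\frac{1-\alpha}{\alpha}},
$$
again by (3).
- The step from $\ell_{\tau-1}$ to $\ell_\tau$ sums the derivatives in (5) over the column sections covered by both. Two elements of $\boldsymbol e_0$ supply a factor $1/K$. The step thus contributes at least $g_{\tau-1}(K-|\ell_\tau-\ell_{\tau-1}|)_+/K^2$.
- The output contributes at least $g_tK^{-3/2}$ if $\ell_t$ covers $l$, and zero otherwise.

All contributing paths have the same sign, so we may discard any of them.

Put $n_0=K/4$ and $n=\lceil t/n_0\rceil$. Split $t=t_1+\dots+t_n$ as evenly as possible. Then $\min\{t,K\}/8\le t_i\le n_0$. Let $I_1,\dots,I_{n+1}$ be consecutive intervals of $n_0$ row sections, the first starting at $l$. Choose $\ell_0\in I_{n+1}$, and choose $J$ with $t_i$ elements in $I_i$ for $1\le i\le n$.

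Keep the $\prod_it_i!$ orders that pass through $I_n,I_{n-1},\dots,I_1$ in turn. Consecutive sections in such an order differ by less than $K/2$, and the last one covers $l$. Since $\alpha=\delta/K$, we obtain

$$
\big(\mathbb E[\chi_JY_{\ell_0}]\big)^2\ge\frac1{s_{\max}K^2}\left(\frac{1-\alpha}{4\delta K}\right)^t\prod_{\tau=0}^tg_\tau^2\;\prod_{i=1}^n(t_i!)^2.
$$

There are $n_0$ choices of $\ell_0$ and $\prod_i\binom{n_0}{t_i}$ choices of $J$. Moreover,

$$
\binom{n_0}{t_i}(t_i!)^2=\frac{n_0!}{(n_0-t_i)!}\,t_i!\ge\left(\frac{n_0t_i}{e^2}\right)^{t_i}\ge\left(\frac{K\min\{t,K\}}{32e^2}\right)^{t_i}.
$$

Bessel's inequality and (7) give (6) with $128e^2/(1-\alpha)$ in place of $1300$. This constant is smaller than $1300$ because $\alpha\le1/4$. ∎

The growth in Theorem 1 has a simple source. At a small but positive fraction of the frequencies, $t$ nearby row sections all measure the direction $\boldsymbol e_0$. These rows are strongly correlated, and the $t!$ orders of visiting them add coherently. Memory terms have lower order in the Hoeffding decomposition, so they cannot cancel this contribution.

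## 3. Orthogonal AMP

Let $f(u;v)=\mathbb E[x\mid x+\sqrt vz=u]$, where $x$ is a signal element and $z\sim\mathcal N(0,1)$. Let $\mathrm{mmse}(v)$ be the MSE of this estimator. The posterior variance is $vf'(u;v)$, with the derivative taken in $u$.

Away from the boundary, Algorithm 1 of [1] with damping factor $\zeta\in(0,1]$ takes the following form in the large system limit. Start with $v_0=1$ and put

$$
\eta_t=\mathbb E\frac{\sigma^2}{\sigma^2+\lambda v_t},\qquad
Q_t(\lambda)=\frac1{(1-\eta_t)(\lambda+\sigma^2/v_t)},\qquad
v_t^{\mathrm{suf}}=\frac{\eta_tv_t}{K(1-\eta_t)}.
$$

The messages and estimates are

$$
\begin{aligned}
\boldsymbol m_t[\ell]&=\boldsymbol u_t[\ell]+Q_t(\boldsymbol G[\ell])\boldsymbol A^{\mathrm T}[\ell](\boldsymbol y[\ell]-\boldsymbol A[\ell]\boldsymbol u_t[\ell]),\\
\boldsymbol x_t^{\mathrm{suf}}[l]&=\frac1K\sum_{\ell=l}^{l+W}\boldsymbol m_t[\ell,l],\qquad
\hat{\boldsymbol x}_{t+1}[l]=f(\boldsymbol x_t^{\mathrm{suf}}[l];v_t^{\mathrm{suf}}),\\
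\boldsymbol u_{t+1}[\ell,l]&=(1-\zeta)\boldsymbol u_t[\ell,l]+\zeta\,\frac{\hat{\boldsymbol x}_{t+1}[l]-\theta_t\boldsymbol m_t[\ell,l]}{1-\theta_t},\\
v_{t+1}&=(1-\zeta)v_t+\zeta\,\frac{\beta_tv_t^{\mathrm{suf}}}{1-\theta_t}.
\end{aligned}\tag{8}
$$

Here $\beta_t=\lim_N\langle f'(\boldsymbol x_t^{\mathrm{suf}}[l];v_t^{\mathrm{suf}})\rangle$ and $\theta_t=\beta_t/K$. In the notation of [1], $\boldsymbol m_t=\sqrt K\vec{\boldsymbol x}_{\mathrm A\to\mathrm B,t}$ and $\boldsymbol u_t=\vec{\boldsymbol x}_{\mathrm B\to\mathrm A,t}$. The function $\phi_t(\lambda)=\lambda Q_t(\lambda)$ satisfies $\phi_t(0)=0$ and $\mathbb E\phi_t=1$. Thus (8) satisfies Assumption 3, with $P_{t,t}=1-\phi_t$.

The original algorithm uses empirical, section-dependent parameters. As long as $\theta_t<1$, induction on $t$ shows that they converge to the constants above and that the messages differ from (8) by $o(\sqrt N)$ in norm. Indeed, the updates are Lipschitz in the messages and continuous in the parameters, and Lemma 1 gives convergence of the empirical averages. Translation invariance makes the limits independent of the section.

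For $\zeta=1$, the state evolution of [1] predicts $\mathrm{MSE}_{t+1}[l]=\mathrm{mmse}(v_t^{\mathrm{suf}})$, with $\beta_t$ replaced by $\mathrm{mmse}(v_t^{\mathrm{suf}})/v_t^{\mathrm{suf}}$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\zeta=1$. In every $2$-interior section, the first iteration and the parameter $v_1^{\mathrm{suf}}$ agree with state evolution. The error of $\boldsymbol x_1^{\mathrm{suf}}[l]$ is asymptotically Gaussian and independent of the signal, but its variance is $v_1^{\mathrm{suf}}+\Delta$, where*

$$
\Delta\ge\frac{K-1}{K^3}\left(\frac{\beta_0\,c_{01}}{K-\beta_0}\right)^2>0,\qquad
c_{01}=\mathbb E[\phi_0\phi_1]-1\ge\frac K\delta-1.\tag{9}
$$

*The bound on $\Delta$ is an equality for $W=1$. Consequently,*

$$
\mathrm{MSE}_2[l]\ge\mathrm{mmse}(v_1^{\mathrm{suf}}+\Delta)>\mathrm{mmse}(v_1^{\mathrm{suf}}).
$$

*Proof.* Define $\boldsymbol h_t[\ell]=\boldsymbol m_t[\ell]-\vec{\boldsymbol x}[\ell]$ and $\boldsymbol q_t[\ell]=\boldsymbol u_t[\ell]-\vec{\boldsymbol x}[\ell]$. Then

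$$
\boldsymbol h_t[\ell]=(\boldsymbol I-\phi_t(\boldsymbol G[\ell]))\boldsymbol q_t[\ell]+Q_t(\boldsymbol G[\ell])\boldsymbol A^{\mathrm T}[\ell]\boldsymbol w[\ell].\tag{10}
$$

The first operator has the $K\times K$ matrix of multipliers

$$
D_t^\ell=\sum_j(1-\phi_t(\lambda_{\ell,j}))\boldsymbol e_j\boldsymbol e_j^{\mathrm T}.
$$

These matrices are centered and independent for different $\ell$. With $c_{tt'}=\mathbb E[\phi_t\phi_{t'}]-1$, orthogonality of Walsh characters gives

$$
\mathbb E[D_t^\ell(w_1,w_2)D_{t'}^\ell(w_3,w_4)]=\frac{c_{tt'}}K\,1\{w_1\oplus w_2\oplus w_3\oplus w_4=0\},\tag{11}
$$

where $\oplus$ is bitwise addition. The definition of $Q_t$ gives

$$
c_{tt}v_t+\sigma^2\mathbb E[\lambda Q_t^2]=\frac{\eta_tv_t}{1-\eta_t}=Kv_t^{\mathrm{suf}}.\tag{12}
$$

Since $\boldsymbol q_0=-\vec{\boldsymbol x}$, the multipliers of $\boldsymbol h_0[\ell]$ are centered and depend only on row section $\ell$. By Lemma 1, (11), and (12), its blocks are asymptotically Gaussian with variance $Kv_0^{\mathrm{suf}}$. Blocks from different row sections are uncorrelated. Hence the first iteration follows state evolution, and $\beta_0=\mathrm{mmse}(v_0^{\mathrm{suf}})/v_0^{\mathrm{suf}}\in(0,1)$.

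Put $\boldsymbol n[l]=\hat{\boldsymbol x}_1[l]-\boldsymbol x[l]-\beta_0(\boldsymbol x_0^{\mathrm{suf}}[l]-\boldsymbol x[l])$. This is a linear combination of generators. By Stein's lemma, its limiting mean square is $\beta_0(1-\beta_0)v_0^{\mathrm{suf}}$. From (8),

$$
\boldsymbol q_1[\ell,l]=\frac1{1-\theta_0}\Big(\boldsymbol n[l]+\theta_0\sum_{\ell'\ne\ell}\boldsymbol h_0[\ell',l]\Big),\tag{13}
$$

where the sum runs over the other row sections covering $l$. The limiting mean square of (13) is $\beta_0v_0^{\mathrm{suf}}/(1-\theta_0)=v_1$. Its multipliers do not involve row section $\ell$. Thus $\boldsymbol h_1[\ell]$ has centered multipliers, and by (10)–(12) each of its blocks has variance $Kv_1^{\mathrm{suf}}$.

It remains to compute the covariance of $\boldsymbol h_1[\ell,l]$ and $\boldsymbol h_1[\ell',l]$ for $\ell\ne\ell'$. Insert (13) into (10) and apply Lemma 1(b). A term containing the centered factor $D_1^\ell$ vanishes unless the other side contains $\boldsymbol h_0[\ell]$. The same holds with $\ell$ and $\ell'$ exchanged. Noise generators from different row sections are uncorrelated. Only the signal parts of $\boldsymbol h_0[\ell]$ and $\boldsymbol h_0[\ell']$ remain.

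Indexing the matrices by column sections, the covariance is

$$
\Big(\frac{\theta_0}{1-\theta_0}\Big)^2\sum_{l_1,l_2,l_3}
\mathbb E[D_1^\ell(l,l_1)D_0^\ell(l_2,l_3)]\;
\mathbb E[D_1^{\ell'}(l,l_2)D_0^{\ell'}(l_1,l_3)].
$$

The sum runs over column sections covered by both $\ell$ and $\ell'$. By (11), each summand is $0$ or $c_{01}^2/K^2$. The summand with $l_1=l_2=l_3=l$ has the latter value, and it is the only summand when $K=2$. Summing over the $K(K-1)$ ordered pairs $(\ell,\ell')$ and dividing by $K^2$ gives the bound on $\Delta$.

Both $\phi_0$ and $\phi_1$ are increasing and have mean $1/\alpha$ given $\lambda>0$. Chebyshev's association inequality yields $\mathbb E[\phi_0\phi_1]\ge1/\alpha$, which completes (9). Finally, no denoiser beats the posterior mean for the true noise variance, and $\mathrm{mmse}$ is strictly increasing. ∎

Theorem 2 covers the width $W=1$ and the length $L=16$ simulated in [1], at every compression rate. For wide coupling the discrepancy becomes unbounded.

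**Theorem 3.** *Under Assumptions 1 and 2, there is $c>0$, depending only on $\rho$, $\delta$, $\sigma^2$, and $s$, with the following property. For $K\ge1/c$, $\zeta\in(0,1]$, and $t\ge1$, OAMP satisfies*

$$
\mathrm{MSE}_{t+1}[l]\ge\frac{c\zeta^2}K\big(c\zeta^2\min\{t,K\}\big)^t\tag{14}
$$

*in every $(t+1)$-interior section.*

*Proof.* We bound the gains uniformly in $t$ and $K$. Put

$$
B=1+\frac{1-\rho}\rho\sqrt{1+\frac1{\rho\sigma^2}},\qquad y=\frac{u^2}{2v(1+\rho v)}.
$$

For $v\ge\sigma^2$, the posterior probability $\pi$ of a nonzero signal element satisfies

$$
\frac{1-\pi}\pi=\frac{1-\rho}\rho\sqrt{1+\frac1{\rho v}}\;e^{-y}\le(B-1)e^{-y}.
$$

Computing the posterior variance gives $f'(u;v)=\{\pi+2y\pi(1-\pi)\}/(1+\rho v)$. Since $\pi\ge1/B$ and $2ye^{-y}<1$,

$$
\frac1{B(1+\rho v)}\le f'(u;v)\le\frac B{1+\rho v}\qquad(u\in\mathbb R,\ v\ge\sigma^2).\tag{15}
$$

Jensen's inequality gives $\eta_t\ge(1+v_t/(K\sigma^2))^{-1}$. The nonzero eigenvalues are at least $s_{\min}/\delta$, so

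$$
1-\eta_t\ge\frac{\alpha}{1+\delta\sigma^2/(s_{\min}v_t)}.
$$

These two bounds imply

$$
\sigma^2\le v_t^{\mathrm{suf}}\le v_t/\delta+\sigma^2/s_{\min}.
$$

Suppose that $K\ge2B$. Then (15) gives $\theta_t\le1/2$ and $\beta_tv_t^{\mathrm{suf}}\le B/\rho$. By induction, the algorithm is well defined and $0<v_t\le2B/\rho$ for all $t$. Therefore

$$
\beta_t\ge\beta_{\min}:=\frac1{B(1+2B/\delta+\rho\sigma^2/s_{\min})}.
$$

The two limits in (5) equal $\zeta\theta_t/(1-\theta_t)$ and $\theta_t$. Thus OAMP has gain $\zeta\beta_{\min}$ in every iteration. Theorem 1 gives (14) with

$$
c=\min\Big\{\frac14,\ \frac1{2B},\ \frac{\sigma^2\beta_{\min}^2}{4s_{\max}},\ \frac{\beta_{\min}^2}{1300\,\delta}\Big\}.\qquad∎
$$

With Haar matrices and $\zeta=1$, the limiting MSE never exceeds one. With Hadamard matrices and fixed $\zeta$, the bound (14) is $K^{\epsilon+o(1)}$ at $t=\lceil(1+\epsilon)\log K/\log\log K\rceil$, for every $\epsilon>0$. The failure thus occurs for wide coupling and long chains, the regime in which optimality is proved in [2]. Keeping the MSE below one at $t=K$ on a long chain requires $\zeta=O(K^{-1/2})$.

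The constant $c$ is crude, and (14) does not show instability for small widths. It also makes no claim about a section after the influence of the boundary has reached it.

## 4. Compression Limit

The preceding theorems leave open whether another algorithm could recover the performance of Haar matrices. In general, none can. Let $W=1$. As in [1], the two boundary row sections use $\boldsymbol H_N$ with randomly permuted columns and the same singular values. Let $\boldsymbol A$ be the whole coupled matrix, and define

$$
\delta_{\mathrm{eff}}=\delta-\frac{\delta^4}{8(2-2\delta+\delta^2)},\qquad
\delta_*=\sup_{v>0}\frac{\mathrm{mmse}(v)}v.
$$

We have $\delta_*<1$. Indeed, the ratio is continuous, is at most $1/(1+v)$, and tends to $\rho$ as $v\to0$ [16].

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold with $W=1$.*

*(a) As $N\to\infty$, $\mathrm{rank}(\boldsymbol A)/(LN)$ converges to $\delta_{\mathrm{eff}}+O(1/L)$. For every $\sigma^2$ and every estimator,*

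$$
\liminf_{N\to\infty}\frac1{LN}\sum_l\mathbb E\|\hat{\boldsymbol x}[l]-\boldsymbol x[l]\|^2\ge1-\frac{\delta_{\mathrm{eff}}+O(1/L)}\rho.\tag{16}
$$

*The implied constants are absolute.*

*(b) If $\delta>\delta_*$, then for every $L$, every fixed point of the state evolution in [1] has MSE at most $\delta_*\sigma^2/\{s_{\min}(1-\delta_*/\delta)\}$ in all sections.*

*Proof.* (a) In the basis $\boldsymbol H_N$, the matrix splits into $N$ systems, one for each frequency. Each has unknowns $z_0,\dots,z_{L-1}$. On the edge between $\ell-1$ and $\ell$, the two combinations $z_\ell\pm z_{\ell-1}$ are measured, in the limit, independently with probability $\alpha=\delta/2$. An edge is therefore empty with probability $p_0=(1-\alpha)^2$ and singly measured with probability $p_1=2\alpha(1-\alpha)\le1/2$. Otherwise it is doubly measured.

Ignore the boundary rows, which change the rank at each frequency by at most two, and cut the chain at its empty edges. A component with only singly measured edges has nullity one. A component with a doubly measured edge has nullity zero. At most two components touch the ends of the chain. The expected nullity is thus

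$$
\sum_{j\ge0}(L-2-j)_+\,p_0^2p_1^j+O(1)=\frac{Lp_0^2}{1-p_1}+O(1).
$$

A direct calculation gives

$$
1-\frac{p_0^2}{1-p_1}=2\alpha-\frac{\alpha^4}{1-p_1}=\delta_{\mathrm{eff}}.
$$

The average over frequencies concentrates as in Lemma 1, which proves the rank formula.

Now reveal the support $\mathcal S$ of the signal to the estimator. The nonzero elements are i.i.d. $\mathcal N(0,1/\rho)$. Their projection onto the kernel of the submatrix $\boldsymbol A_{\mathcal S}$ is independent of the measurements. This kernel has dimension at least $|\mathcal S|-\mathrm{rank}(\boldsymbol A)$, which proves (16).

(b) Let $e$ be the largest MSE at a fixed point. Consider a row section that covers $d\in\{1,2\}$ column sections. Let $\bar e\le e$ be half the sum of their MSEs. In the notation of [1, Algorithm 1], the fixed-point equations include

$$
v_{\mathrm A\to\mathrm B}=\frac{\eta_{\mathrm A}v_{\mathrm B\to\mathrm A}}{d(1-\eta_{\mathrm A})},\qquad
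\frac1{v_{\mathrm B\to\mathrm A}}=\frac1{\bar e}-\frac1{d\,v_{\mathrm A\to\mathrm B}}.
$$

Together they imply $\eta_{\mathrm A}v_{\mathrm B\to\mathrm A}=\bar e$. The lower bound on the nonzero eigenvalues gives

$$
1-\eta_{\mathrm A}\ge\frac{\delta/d}{1+\delta\sigma^2/(s_{\min}v_{\mathrm B\to\mathrm A})}.
$$

Hence $v_{\mathrm A\to\mathrm B}\le e/\delta+\sigma^2/s_{\min}$. Each $v^{\mathrm{suf}}[l]$ is a harmonic mean of two such variances and obeys the same bound. In a section attaining $e$, we obtain $e\le\delta_*(e/\delta+\sigma^2/s_{\min})$, which is the claim. ∎

At $\delta=1$ we have $\delta_{\mathrm{eff}}=7/8$. Fix any $\rho\in(7/8,1)$ and any $\delta\in(\delta_*,1]$. By Theorem 4(b) and [1, Theorem 2], OAMP with Haar matrices attains an MSE of order $\sigma^2$, uniformly in $L$. With Hadamard matrices having the same singular values, $\delta_{\mathrm{eff}}\le7/8<\rho$. On long chains, the MSE of every estimator then stays bounded away from zero as $\sigma^2\to0$.

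The rank loss is of order $\delta^4$, so it is small at low compression rates. It does not contradict the waterfall gain observed in [1]. Whether independent random signs on the signal side of each row section restore state evolution is left open.
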